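# LIMITS OF FIXED-DOMAIN CONSISTENCY FOR MULTIPLICATIVE COVARIANCE FUNCTIONS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Loh [*Ann. Statist.* **33** (2005) 2344–2394] showed that, in dimension $d\ge3$, the parameters of a multiplicative Matérn covariance function with smoothness $3/2$ can be estimated consistently from one realization on a fixed domain. This article asks how much of the Matérn assumption is needed when $d=2$. Arbitrarily small nonstationary perturbations of that model are shown to give a family of pairwise orthogonal Gaussian laws in which neither the variance nor the correlations can be estimated consistently. More generally, suppose that the $t$th factor is known only to lie, in the positive definite order, between two Matérn kernels whose smoothness parameters differ by $\gamma_t$, the upper kernel dominating a multiple $\kappa>1$ of the lower one. Then consistent estimation is possible if and only if $\min(\gamma_1,\gamma_2)\le1/2$. If $\gamma_1=\gamma_2=\gamma$, the minimax mean squared error on an $n\times n$ grid has exact order $n^{2\gamma-1}$ for $\gamma<1/2$ and $1/\log n$ for $\gamma=1/2$. For unequal gaps the smaller one determines the rate, up to the squared logarithm of that rate.

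**1. Introduction.** Let $X(x)$, $x\in[0,1]^d$, be a mean-zero Gaussian random field with a multiplicative covariance function

$$\Gamma(x,y)=(K_1\otimes\cdots\otimes K_d)(x,y)=\prod_{t=1}^dK_t(x_t,y_t).\tag{1}$$

For several parametric choices of the factors, one realization on increasingly fine grids determines the correlation parameters. Ying [18] proved this for exponential factors and $d\ge2$, and Loh and Lam [14] for Gaussian factors. Loh [13] treated the Matérn-type model

$$\Gamma(x,y)=\frac{\pi^d\phi^d}{2^d\theta_1^3\cdots\theta_d^3}\prod_{t=1}^d(1+\theta_t|x_t-y_t|)e^{-\theta_t|x_t-y_t|}.\tag{2}$$

He found that a grid of $n^d$ points carries Fisher information of order $n^{d-1}$ on each $\theta_t$, and proved that a sieve maximum likelihood estimator is consistent when $d\ge3$.

The order $n^{d-1}$ has a simple explanation: decorrelating the other coordinates leaves $n^{d-1}$ independent copies of a process on the line. This suggests that the product form alone should give consistency for every $d\ge2$. Indeed, for $d=2$ distinct covariance functions (1) with strictly positive definite factors always give orthogonal laws (Proposition 1). The whole covariance function is therefore microergodic in the sense of Stein [17], Section 6.2. Microergodicity is necessary for consistent estimation, though not sufficient in general. Castruccio [3] identifies and estimates the microergodic parameters of a broad class of stationary models.

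We show that the suggestion is false in the plane, already in arbitrarily small neighborhoods of (2), and we locate the point at which it fails. Write $K\preceq\tilde K$ if $\tilde K-K$ is nonnegative definite. Let $L_t,U_t$, $t=1,2$, be known, continuous, strictly positive definite kernels on $[0,1]$, called envelopes, such that

$$\kappa L_t\preceq U_t\qquad\text{for some }\kappa>1.\tag{3}$$

Our parameter space is

$$\mathcal C=\{K_1\otimes K_2: L_t\preceq K_t\preceq U_t,\ t=1,2\}.$$

Its members need not be stationary. For a kernel $K_t$, let $K_{t,n}$ be the matrix $(K_t(i/n,j/n))_{1\le i,j\le n}$, and put

$$\tau_{t,n}=\operatorname{tr}(U_{t,n}^{-1}L_{t,n})\le n,\qquad \overline\tau_n=\max_t\tau_{t,n},\qquad\underline\tau_n=\min_t\tau_{t,n}.$$

When $X$ is observed on $D_n=\{1/n,\ldots,1\}^2$, the minimax risk is

$$R_n=\inf_{\hat\Gamma}\ \sup_{\Gamma\in\mathcal C}\ \max_{x,y\in D_n}E[\hat\Gamma(x,y)-\Gamma(x,y)]^2.$$

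Our main quantitative result is that, for all $n$,

$$\frac{c}{1+\overline\tau_n}\le R_n\le C\min\left\{\frac1{1+\underline\tau_n},\ \frac{\log^2(2+\overline\tau_n)}{1+\overline\tau_n}\right\}.\tag{4}$$

Here and below $c$ and $C$ are positive constants that depend at most on $\kappa$ and the envelopes. If $L_t$ and $U_t$ are Matérn kernels whose smoothness parameters differ by $\gamma_t$, then $\tau_{t,n}$ has order $\sum_{j\le n}j^{-2\gamma_t}$. For such envelopes, consistent estimation turns out to be possible exactly when the smoothness along at least one axis is known to within half a derivative. Otherwise even pointwise consistency fails, and observing the entire field does not help.

The closest earlier work concerns matrix normal data. Efron [8] described how row and column correlations imitate one another. Hoff [12] proved that, for a square matrix, no nontrivial test of row covariance is invariant under all nonsingular transformations of the columns. McCullagh [16] studied the corresponding marginal likelihood. Zhou [19] estimated both factors from one matrix under sparsity assumptions. Franks, Oliveira, Ramachandran and Walter [9] gave finite-sample minimax lower bounds for estimating a whole factor. These results do not decide whether a single value of a fixed covariance function can be learned as the grid is refined.

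The random field behind our lower bounds has the form of the spherical arrays of Dawid [4] and Aldous [1]. The fact that one matrix law can be a mixture over either factor is familiar from the matrix $t$ distribution [5]. To our knowledge, the consequences for fixed-domain estimation, the threshold and the bounds (4) are new.

Section 2 presents the example based on (2). The lower and upper bounds in (4) are Theorems 2 and 3, proved in Sections 3 and 4. Theorem 4 in Section 5 gives a necessary and sufficient condition for consistency, and Theorem 5 in Section 6 specializes the results to Matérn envelopes. Three technical lemmas are collected in Appendix A.

**2. An example.** This section shows that the parameters of (2) cease to be estimable when the model is slightly enlarged, although they remain microergodic. We take $d=2$ from now on.

A *consistent estimator* over a family of covariance functions is a sequence of measurable functions of $\{X(x):x\in[0,1]^2\}$ that converges in probability to the target under each member of the family. No uniformity is required. For a function $w$ on $[0,1]$, let $[w]$ denote the kernel $w(a)w(b)$.

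PROPOSITION 1. *Two distinct covariance functions $K_1\otimes K_2$ and $\tilde K_1\otimes\tilde K_2$ with strictly positive definite factors define orthogonal Gaussian laws.*

PROOF. Extend $X$ and the kernels bilinearly to finitely supported signed measures on $[0,1]$. Suppose that $K_1$ and $\tilde K_1$ are not proportional. Then there are nonzero measures $p,q$ with

$$K_1(p,p)/K_1(q,q)\ne\tilde K_1(p,p)/\tilde K_1(q,q).$$

For each $m$, simultaneous diagonalization on $m$ points gives nonzero measures $b_1,\ldots,b_m$ that are orthogonal for both $K_2$ and $\tilde K_2$. Under either law the variables $\log|X(p,b_j)/X(q,b_j)|$, $j\le m$, are independent, with variance bounded by an absolute constant. Their mean is half the logarithm of the corresponding ratio above. Averaging gives tests whose two error probabilities tend to zero, so the laws are orthogonal.

The same argument applies if $K_2$ and $\tilde K_2$ are not proportional. In the remaining case the covariance functions differ by a constant factor, and the mean square of $m$ orthonormal linear functionals of $X$ separates the laws. □

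All of our negative results come from one construction. Let $W,u_1,\ldots,u_k,v_1,\ldots,v_k$ be independent mean-zero Gaussian processes, where $W$ has covariance $L_1\otimes L_2$, each $u_l$ has covariance $L_1$ and each $v_l$ has covariance $L_2$. For $\lambda>0$ define

$$X(x)=W(x)+\lambda\sum_{l=1}^ku_l(x_1)v_l(x_2).\tag{5}$$

Conditionally on $u=(u_l)$, and also conditionally on $v=(v_l)$, this is a mean-zero Gaussian field. The two conditional covariance functions are

$$\Gamma^u=\Big(L_1+\lambda^2\sum_l[u_l]\Big)\otimes L_2,\qquad \Gamma^v=L_1\otimes\Big(L_2+\lambda^2\sum_l[v_l]\Big).\tag{6}$$

Both are multiplicative, and the same data are a sample from each.

LEMMA 1. *Suppose that $\Gamma^u$ belongs to a family $\mathcal P$ on an event $E_u$ determined by $u$, that $\Gamma^v\in\mathcal P$ on an event $E_v$ determined by $v$, and that both events have positive probability. Let $\Psi$ be a real parameter such that the random variables $\Psi(\Gamma^u)$ and $\Psi(\Gamma^v)$ differ almost surely. Then $\Psi$ has no consistent estimator over $\mathcal P$.*

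PROOF. Apply a consistent estimator $\hat\Psi_n$ to the field (5). By conditioning on $u$ and dominated convergence, $\hat\Psi_n\to\Psi(\Gamma^u)$ in probability on $E_u$. Likewise $\hat\Psi_n\to\Psi(\Gamma^v)$ in probability on $E_v$. By independence $P(E_u\cap E_v)>0$, and the two limits differ there. This is a contradiction. □

Now let $L_1\otimes L_2$ be any covariance function of the form (2), with Matérn factors $L_1,L_2$. For $\delta>0$ let $\mathcal P_\delta$ consist of all functions

$$(L_1+[w])\otimes L_2\quad\text{and}\quad L_1\otimes(L_2+[w]),\qquad \|w\|_{C^1[0,1]}\le\delta.$$

These fields are, like (2), exactly once mean square differentiable in each coordinate. Fix $x\in[0,1]^2$ and extend the parameters of (2) to $\mathcal P_\delta$ by

$$\sigma^2=\operatorname{Var}X(x),\qquad\theta_t^2=\frac{\operatorname{Var}(\partial X(x)/\partial x_t)}{\sigma^2},\qquad\phi^2=\frac{4\sigma^2\theta_1^3\theta_2^3}{\pi^2}.$$

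When $w=0$ these formulas return the original $\theta_1,\theta_2$ and $\phi$.

THEOREM 1. *For every $\delta>0$, distinct members of $\mathcal P_\delta$ define orthogonal laws. None of $\sigma^2,\phi,\theta_1,\theta_2$ has a consistent estimator over $\mathcal P_\delta$, and neither does $\operatorname{Corr}(X(x),X(y))$ for any fixed $y\ne x$.*

PROOF. Orthogonality follows from Proposition 1. Take $k=1$ in (5). A Matérn process of smoothness $3/2$ has $C^1$ paths, so the events $E_u=\{\lambda\|u\|_{C^1}\le\delta\}$ and $E_v=\{\lambda\|v\|_{C^1}\le\delta\}$ have positive probability for small $\lambda$.

Let $g_1,h_1,g_2,h_2$ be the standardized values of $u(x_1),u'(x_1),v(x_2),v'(x_2)$. By stationarity they are independent standard normal variables. Put $A_t=1+\lambda^2g_t^2$ and $B_t=1+\lambda^2h_t^2$. Relative to their values at $w=0$, the parameters $(\sigma^2,\phi^2,\theta_1^2,\theta_2^2)$ of $\Gamma^u$ and $\Gamma^v$ are multiplied by

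$$(A_1,\ B_1^{3/2}A_1^{-1/2},\ B_1/A_1,\ 1)\quad\text{and}\quad(A_2,\ B_2^{3/2}A_2^{-1/2},\ 1,\ B_2/A_2),$$

respectively. Almost surely these vectors differ in every coordinate.

For the correlation, suppose by symmetry that $x_1\ne y_1$. Its value under $\Gamma^u$ is a nonconstant real-analytic function of the nondegenerate normal vector $(u(x_1),u(y_1))$. This value therefore has no atoms, and it is independent of the value under $\Gamma^v$. Lemma 1 now applies to each of the five parameters. □

**3. Lower bound.** We return to general envelopes satisfying (3). The aim is to choose $k$ in (5) just large enough to keep both covariance functions (6) inside $\mathcal C$. Matrix norms are operator norms.

THEOREM 2. *Assume (3). For every $n$, every $x\in D_n$ and every estimator $\hat\sigma^2$ based on the observations in $D_n$,*

$$\sup_{\Gamma\in\mathcal C}E[\hat\sigma^2-\Gamma(x,x)]^2\ge\frac c{1+\overline\tau_n}.$$

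PROOF. Let $\mathcal R$ be the left-hand side. Consider (5) on $D_n$ with

$$k=\lceil\overline\tau_n\rceil,\qquad\lambda^2=\varepsilon/k,\qquad\varepsilon=(1-\kappa^{-1})/400.$$

Let $\mathbf u$ be the $n\times k$ matrix $(u_l(i/n))$. Then $U_{1,n}^{-1/2}\mathbf u$ is distributed as $T^{1/2}G$, where $T=U_{1,n}^{-1/2}L_{1,n}U_{1,n}^{-1/2}\preceq I$ and $G$ is an $n\times k$ standard Gaussian matrix. The Chevet–Gordon inequality ([10], Proposition 10.1) gives

$$E\|T^{1/2}G\|\le\|T\|^{1/2}\sqrt k+(\operatorname{tr}T)^{1/2}\le2\sqrt k.$$

Hence $E_u=\{\|\mathbf u^\top U_{1,n}^{-1}\mathbf u\|\le400k\}$ has probability at least $0.9$.

Let $\mathcal H_1$ be the reproducing kernel Hilbert space of $U_1$, and let $\bar u_l$ be its element of least norm that agrees with $u_l$ at $1/n,\ldots,1$. The Gram matrix of $\bar u_1,\ldots,\bar u_k$ is $\mathbf u^\top U_{1,n}^{-1}\mathbf u$. Thus, on $E_u$,

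$$\sum_l\langle\bar u_l,f\rangle^2\le400k\|f\|^2\qquad\forall f\in\mathcal H_1.$$

Taking $f=\sum_ic_iU_1(\cdot,a_i)$ shows that $\sum_l[\bar u_l]\preceq400kU_1$. By (3),

$$L_1\preceq L_1+\lambda^2\sum_l[\bar u_l]\preceq U_1.$$

So on $E_u$ the function $\Gamma^u$ agrees on $D_n\times D_n$ with a member of $\mathcal C$. Define $E_v$ in the same way. Conditioning on $u$ in the first term and on $v$ in the second, we get

$$E\{[\hat\sigma^2-\Gamma^u(x,x)]^2;E_u\}+E\{[\hat\sigma^2-\Gamma^v(x,x)]^2;E_v\}\le2\mathcal R.\tag{7}$$

By (6),

$$\Gamma^u(x,x)-\Gamma^v(x,x)=\varepsilon L_1(x_1,x_1)L_2(x_2,x_2)\frac{V_1-V_2}{k},$$

where $V_1,V_2$ are independent $\chi_k^2$ variables. The variable $(V_1-V_2)/\sqrt k$ has no atom at zero and has a nondegenerate normal limit. Hence there is an absolute constant $c_0>0$ such that $P(|V_1-V_2|\ge c_0\sqrt k)\ge1/2$ for all $k$.

The intersection of this event with $E_u\cap E_v$ has probability at least $0.3$. On it, the two squared errors in (7) add up to at least $[\Gamma^u(x,x)-\Gamma^v(x,x)]^2/2\ge c/k$. Since $k\le1+\overline\tau_n$, the theorem follows. □

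**4. Upper bounds.** This section constructs two estimators. The first is a weighted form of the partial trace estimator (see [2]), and it attains the order in Theorem 2 when $\tau_{1,n}$ and $\tau_{2,n}$ are comparable. The second needs only one of the traces to be large. It eliminates one factor by passing to the linear spans of groups of columns, as in [12, 16], and removes the resulting bias by extrapolating to a group of size zero.

THEOREM 3. *Assume (3). For every $n$,*

$$R_n\le\frac C{1+\underline\tau_n}\qquad\text{and}\qquad R_n\le\frac{C\log^2(2+\overline\tau_n)}{1+\overline\tau_n}.$$

PROOF. We omit the subscript $n$, so that $K_t$ and $U_t$ now denote matrices. The members of $\mathcal C$ are bounded in absolute value by a known constant $b$. It is therefore enough to prove each inequality when the trace appearing in it exceeds a large absolute constant.

Let $\mathbf X=(X(i/n,j/n))_{1\le i,j\le n}$, $\Sigma_t=U_t^{-1/2}K_tU_t^{-1/2}$ and $s_t=\operatorname{tr}\Sigma_t$. Then

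$$\|\Sigma_t\|\le1,\qquad s_t\ge\tau_t,\qquad\operatorname{tr}(\Sigma_t^2)/s_t^2\le\min(1,1/\tau_t).\tag{8}$$

Put $\hat B=\mathbf X^\top U_1^{-1}\mathbf X$. This matrix is distributed as $\sum_i\sigma_iy_iy_i^\top$, where the $\sigma_i$ are the eigenvalues of $\Sigma_1$ and the $y_i$ are independent $N(0,K_2)$ vectors. Thus $\hat B/s_1$ has mean $K_2$, and by (8) its entries have variance at most $C/\tau_1$.

Given an estimator $\hat A$ of $K_1/s_1$, we estimate $(K_1)_{ii'}(K_2)_{jj'}$ by $\hat A_{ii'}\hat B_{jj'}$, truncated to $[-b,b]$. The product equals $(s_1\hat A_{ii'})(\hat B_{jj'}/s_1)$, and the entries of $K_1$ and $K_2$ are uniformly bounded. The mean squared error is therefore at most

$$C/\tau_1+CE\min\{1,(s_1\hat A-K_1)_{ii'}^2\}.\tag{9}$$

*First estimator.* Let

$$\hat A=\mathbf XU_2^{-1}\mathbf X^\top/Q,\qquad Q=\operatorname{tr}(U_1^{-1}\mathbf XU_2^{-1}\mathbf X^\top).$$

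As before, $\mathbf XU_2^{-1}\mathbf X^\top/s_2$ has mean $K_1$ and entries of variance at most $C/\tau_2$. The variable $Q/(s_1s_2)$ has mean $1$ and variance

$$2\operatorname{tr}(\Sigma_1^2)\operatorname{tr}(\Sigma_2^2)/(s_1s_2)^2\le2/\tau_2.$$

The ratio of these two quantities is $s_1\hat A$. Splitting according to whether $Q/(s_1s_2)\ge1/2$, we find that (9) is at most $C/\tau_1+C/\tau_2$. This gives the first inequality.

*Second estimator.* By symmetry assume that $\tau:=\tau_1\ge\tau_2$. Set

$$r=\lceil6\log\tau\rceil,\qquad q=\lfloor\tau/(32r^2)\rfloor,\qquad m_l=ql^2\quad(1\le l\le r).$$

For large $\tau$ we have $q\ge2$, and $m_r\le\tau/32\le n$. The Lagrange weights for evaluating at $0$ a polynomial given at $1^2,\ldots,r^2$ are

$$w_l=\prod_{j\ne l}\frac{j^2}{j^2-l^2}=\frac{2(-1)^{l-1}(r!)^2}{(r-l)!\,(r+l)!},\qquad|w_l|\le2.$$

Put $a_l=(2/l)\sin(l/2)\,w_l$, so that $|a_l|\le4/l$. With $\mathbf X_m$ denoting the first $m$ columns of $\mathbf X$, define

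$$\hat A=\sum_{l=1}^r\frac{a_l}{m_l}\,\mathbf X_{m_l}(\mathbf X_{m_l}^\top U_1^{-1}\mathbf X_{m_l})^{-1}\mathbf X_{m_l}^\top.$$

Let $P_m$ be the orthogonal projection onto the column space of $U_1^{-1/2}\mathbf X_m$. Multiplication on the right by a nonsingular matrix does not change this space. Whatever $K_2$ is, the space is therefore distributed as the span of $m$ independent $N(0,\Sigma_1)$ vectors.

Fix $\eta\in\mathbb R^n$ and put $p=U_1^{1/2}\eta$ and $\mu=p^\top\Sigma_1p=\eta^\top K_1\eta$. Then

$$s_1\eta^\top\hat A\eta=\sum_la_l\frac{s_1}{m_l}p^\top P_{m_l}p.$$

Let $h$ be the function supplied by Lemma A.2 (see Appendix A) for $\Sigma_1$ and $p$. Writing $\|\cdot\|_j$ for the $L^j$ norm of a random variable, that lemma gives

$$\Big\|s_1\eta^\top\hat A\eta-\sum_la_lh(m_l)\Big\|_2\le\sum_l\frac4l\cdot\frac{C\mu}{l\sqrt q}\le\frac{C\mu\log\tau}{\sqrt\tau}.\tag{10}$$

To bound the remaining error, consider

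$$g(z)=h(qz)\,\frac{\sin(\sqrt z/2)}{\sqrt z/2}.$$

The second factor is entire, and $4qr^2\le s_1/8$. Hence $g$ is analytic in a neighborhood of the disc $|z|\le4r^2$, and $|g|\le2\mu e^r$ on that disc. Moreover $g(0)=\mu$ and $\sum_lw_lg(l^2)=\sum_la_lh(m_l)$. Hermite's formula for the interpolation error yields

$$\Big|\mu-\sum_la_lh(m_l)\Big|=\frac1{2\pi}\left|\oint_{|z|=4r^2}\frac{g(z)}z\prod_{l=1}^r\frac{l^2}{l^2-z}\,dz\right|\le2\mu\Big(\frac e3\Big)^r\le\frac{2\mu}{\sqrt\tau}.\tag{11}$$

Apply (10) and (11) with $\eta$ equal to the sum and to the difference of two coordinate vectors. By polarization, every entry of $s_1\hat A-K_1$ has second moment at most $C\tau^{-1}\log^2\tau$. Substitution in (9) gives the second inequality. □

REMARK. The second estimator uses $L_2$ and $U_2$ only through the truncation level. If $\tau_{1,n}\to\infty$, the error of the untruncated estimator tends to zero in probability for every continuous, strictly positive definite $K_2$.

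**5. Consistency.** A minimax risk that stays bounded away from zero does not by itself rule out pointwise consistency. This section shows that for $\mathcal C$ the uniform and pointwise notions stand or fall together.

THEOREM 4. *Assume (3). The limits $\tau_{t,\infty}=\lim_n\tau_{t,n}$ exist in $(0,\infty]$.*

(a) *If at least one limit is infinite, there are estimators $\hat\Gamma_n$ based on $D_n$ such that*

$$\sup_{\Gamma\in\mathcal C}\ \sup_{x,y\in[0,1]^2}E[\hat\Gamma_n(x,y)-\Gamma(x,y)]^2\to0.$$

(b) *If both limits are finite, then for every $x$ the variance $\Gamma(x,x)$ has no consistent estimator over $\mathcal C$, even if the entire field is observed.*

PROOF. Let $\mathcal H_t$ be the reproducing kernel Hilbert space of $U_t$. Since $L_t\preceq U_t$, there is a positive contraction $T_t$ on $\mathcal H_t$ with

$$L_t(a,b)=\langle T_tU_t(\cdot,a),U_t(\cdot,b)\rangle.$$

Let $\Pi_n$ be the projection onto the span of the functions $U_t(\cdot,i/n)$, $i\le n$. For any orthonormal basis $(e_j)$ of $\mathcal H_t$,

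$$\tau_{t,n}=\operatorname{tr}(\Pi_nT_t)=\sum_j\|\Pi_nT_t^{1/2}e_j\|^2\le\operatorname{tr}T_t.$$

Continuity of $U_t$ implies that $\Pi_n$ converges strongly to the identity. By Fatou's lemma, $\tau_{t,n}\to\operatorname{tr}T_t$.

In case (a), Theorem 3 gives $R_n\to0$. The relation $K_t\preceq U_t$ and the Cauchy–Schwarz inequality give

$$|K_t(a,b)-K_t(a',b)|\le U_t(b,b)^{1/2}\,\|U_t(\cdot,a)-U_t(\cdot,a')\|_{\mathcal H_t}.$$

Thus $\mathcal C$ is equicontinuous, and it suffices to use the estimate at the grid points nearest to $x$ and $y$.

In case (b), let $(e_j)$ be an eigenbasis of $T_1$ with eigenvalues $\nu_j$, and let the $g_j$ be independent standard normal variables. The series $u=\sum_j\nu_j^{1/2}g_je_j$ converges almost surely in $\mathcal H_1$ and has covariance $L_1$. Also $[u]\preceq\|u\|_{\mathcal H_1}^2U_1$. Construct $v\in\mathcal H_2$ in the same way and take $k=1$ in (5).

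By (3), $\Gamma^u\in\mathcal C$ on the event $\{\lambda^2\|u\|_{\mathcal H_1}^2\le1-\kappa^{-1}\}$, and similarly for $v$. Both events have positive probability when $\lambda$ is small. The variables $\Gamma^u(x,x)$ and $\Gamma^v(x,x)$ are independent and have no atoms, so Lemma 1 applies. □

REMARK. Finiteness of $\tau_{t,\infty}$ is the criterion of Driscoll [7] and Lukić and Beder [15] for a Gaussian process with covariance $L_t$ to have a version with paths in $\mathcal H_t$. Consistency thus fails exactly when, on both axes, the sample paths of the lower envelope lie in the Hilbert space of the upper envelope.

**6. Matérn-type envelopes.** We now evaluate the preceding bounds for Matérn kernels. A Matérn kernel of smoothness $\alpha>0$ is a stationary kernel whose spectral density is a positive multiple of $(\theta^2+\omega^2)^{-\alpha-1/2}$ for some $\theta>0$.

THEOREM 5. *Let $L_t$ and $U_t$ be Matérn kernels satisfying (3), with smoothness parameters $\beta_t$ and $\alpha_t$, respectively, where $0<\alpha_t\le\beta_t$. Put $\gamma_t=\beta_t-\alpha_t$ and $\gamma=\min(\gamma_1,\gamma_2)$.*

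(a) *If $\gamma>1/2$, the variance at any given point has no consistent estimator over $\mathcal C$.*

(b) *If $\gamma\le1/2$, the covariance function can be estimated uniformly consistently in the sense of Theorem 4(a). Let $\rho_n=n^{2\gamma-1}$ if $\gamma<1/2$ and $\rho_n=1/\log n$ if $\gamma=1/2$. For all large $n$,*

$$c\rho_n\le R_n\le C\rho_n\log^2(1/\rho_n).$$

(c) *If $\gamma_1=\gamma_2\le1/2$, then $c\rho_n\le R_n\le C\rho_n$ for all large $n$.*

PROOF. By Lemma A.3, $\tau_{t,n}$ has exact order $\sum_{j\le n}j^{-2\gamma_t}$. Hence $\overline\tau_n$ is bounded if $\gamma>1/2$ and has order $1/\rho_n$ otherwise. When $\gamma_1=\gamma_2$, the same holds for $\underline\tau_n$. The assertions now follow from Theorems 2–4. □

We have not determined whether the logarithmic factor in (b) is needed when $\gamma_1\ne\gamma_2$.

REMARK. Every compact set of parameters in (2) lies in a class $\mathcal C$ with $\alpha_t=\beta_t=3/2$. For this infinite-dimensional class $R_n$ has order $1/n$, the reciprocal of the order of the information on $\theta_t$ in Theorem 8 of [13]. Lowering $\alpha_1=\alpha_2$ from $3/2$ to $1$ slows the rate to $1/\log n$, and below $1$ consistency is lost.

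REMARK. The threshold is visible within the rank-one perturbations of Section 2. Replace the $C^1$ norm in the definition of $\mathcal P_\delta$ by the Sobolev norm of $H^s(0,1)$, $1/2<s\le2$. Up to equivalence of norms, this is the Hilbert space of a Matérn kernel of smoothness $s-1/2$. The family therefore lies in a class $\mathcal C$ with $\gamma_1=\gamma_2=2-s$. The proof of Theorem 4(b) uses only rank-one perturbations, whose norms may be taken as small as we please. So the variance is consistently estimable over this family if and only if $s\ge3/2$.

REMARK. For $d\ge3$, the range covered by Theorem 10 of [13], correlations can be estimated without any envelopes. Fix all coordinates after the third, and for $\eta\ne0$ let $Y_\eta$ be the $n\times n$ matrix with entries $\sum_i\eta_iX(i/n,j/n,l/n)$. It is distributed as $(\eta^\top K_{1,n}\eta)^{1/2}K_{2,n}^{1/2}GK_{3,n}^{1/2}$ with $G$ standard Gaussian. Also $\operatorname{Var}\log|\det G|=\sum_{j\le n}\operatorname{Var}\log\chi_j=O(\log n)$. Hence, for all strictly positive definite factors, $(2/n)\log|\det Y_\eta/\det Y_\zeta|$ is unbiased for $\log(\eta^\top K_{1,n}\eta/\zeta^\top K_{1,n}\zeta)$ with variance $O(n^{-2}\log n)$. Correlations follow by polarization. We mention this only for contrast; maximum likelihood with three or more unrestricted factors is studied in [9, 11].

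## APPENDIX A

The constants in the first two lemmas are absolute.

LEMMA A.1. *Let $s\ge32$ and $2\le m\le s/8$. Let $z_i$ be finitely many independent $N(0,I_m)$ vectors, and let $\sigma_i\in[0,1]$ satisfy $\sum_i\sigma_i\ge s-2$. Then*

$$E\Big\|\Big(\sum_i\sigma_iz_iz_i^\top\Big)^{-1}\Big\|^4\le Cs^{-4}.$$

PROOF. The least eigenvalue of $\sum_i\sigma_iz_iz_i^\top$ is concave and nondecreasing in $\sigma=(\sigma_i)$. The expectation is therefore a convex, nonincreasing and symmetric function of $\sigma$. Put $N=\lfloor s\rfloor-2$. The vector $\sigma$ dominates a vector in the unit cube with sum $N$, and the latter is a convex combination of zero–one vectors with $N$ ones.

It thus suffices to treat $GG^\top$, where $G$ is an $m\times N$ standard Gaussian matrix. Proposition 10.4 of [10] states that, for $N-m\ge4$ and $y\ge1$,

$$P\left\{\|(GG^\top)^{-1}\|^{1/2}\ge\frac{e\sqrt N}{N-m+1}\,y\right\}\le y^{-(N-m+1)}.$$

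Here $N\le s$ and $N-m+1\ge3s/4\ge24$. Integration over $y$ completes the proof. □

The approximation of a random projection by $t\Sigma(I+t\Sigma)^{-1}$ appears in Dereziński, Liang, Liao and Mahoney [6]. We prove the version required in Section 4.

LEMMA A.2. *Let $\Sigma$ be a positive definite $n\times n$ matrix with $\|\Sigma\|\le1$ and $s=\operatorname{tr}\Sigma\ge32$. Let $p\in\mathbb R^n$ and $\mu=p^\top\Sigma p$. There is an analytic function $h$ on $|z|<s/6$, with $h(0)=\mu$ and $|h|\le2\mu$, that has the following property. If $2\le m\le s/8$ and $P$ is the orthogonal projection onto the span of $m$ independent $N(0,\Sigma)$ vectors, then*

$$\Big\|\frac smp^\top Pp-h(m)\Big\|_2\le\frac{C\mu}{\sqrt m}.$$

PROOF. We may take $\Sigma=\operatorname{diag}(\sigma_i)$. Put $\psi(t)=\sum_it\sigma_i/(1+t\sigma_i)$. For complex $|t|\le1/4$,

$$|\psi(t)-st|\le\tfrac43s|t|^2\le\tfrac13s|t|.$$

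By Rouché's theorem, for $|z|<s/6$ the equation $\psi(t)=z$ has exactly one root $t(z)$ in $|t|<1/4$, and this root is simple. It is analytic in $z$, positive for $z>0$, and satisfies $|t(z)|\le3|z|/(2s)$. Define

$$h(z)=\frac{s\,t(z)}z\sum_i\frac{p_i^2\sigma_i}{1+t(z)\sigma_i}.$$

Then $h(0)=\mu$ and $|h|\le\frac32\cdot\frac43\mu=2\mu$. Writing $t=t(m)$, it remains to show that

$$\Big\|p^\top Pp-\sum_i\frac{p_i^2t\sigma_i}{1+t\sigma_i}\Big\|_2\le\frac{C\mu\sqrt m}s.\tag{12}$$

Let the $i$th row of the $n\times m$ matrix of spanning vectors be $\sigma_i^{1/2}z_i^\top$, and put $S=\sum_i\sigma_iz_iz_i^\top$. Then $P_{ij}=(\sigma_i\sigma_j)^{1/2}z_i^\top S^{-1}z_j$. Let $S_i$ and $S_{ij}$ denote the sum $S$ with the indicated terms omitted. Lemma A.1 applies to $S$, $S_i$ and $S_{ij}$.

For $i\ne j$, two applications of the Sherman–Morrison formula give $|z_i^\top S^{-1}z_j|\le|z_i^\top S_{ij}^{-1}z_j|$. Therefore

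$$EP_{ij}^2\le\sigma_i\sigma_jE\operatorname{tr}(S_{ij}^{-2})\le C\sigma_i\sigma_jm/s^2.$$

Changing the sign of one $z_i$ at a time shows that the $P_{ij}$, $i<j$, are orthogonal in $L^2$. Hence

$$\Big\|\sum_{i\ne j}p_ip_jP_{ij}\Big\|_2\le C\mu\sqrt m/s.\tag{13}$$

On the diagonal, $P_{ii}=\sigma_i\xi_i/(1+\sigma_i\xi_i)$, where $\xi_i=z_i^\top S_i^{-1}z_i$. Put $\hat t=\operatorname{tr}S^{-1}$. Given $S_i$, the variable $\xi_i-\operatorname{tr}S_i^{-1}$ is a centered Gaussian quadratic form with $L^4$ norm at most $C\sqrt m\|S_i^{-1}\|$. Also

$$0\le\operatorname{tr}S_i^{-1}-\hat t=\frac{\sigma_iz_i^\top S_i^{-2}z_i}{1+\sigma_i\xi_i}\le\|S_i^{-1}\|.$$

Thus $\|\xi_i-\hat t\|_4\le C\sqrt m/s$. Since $\psi(t)=m=\sum_iP_{ii}$, it follows that

$$\|\psi(\hat t)-\psi(t)\|_4\le\sum_i\sigma_i\|\xi_i-\hat t\|_4\le C\sqrt m.$$

On the other hand,

$$|\psi(\hat t)-\psi(t)|\ge\frac{s|\hat t-t|}{(1+t)(1+\hat t)},\qquad\|\hat t\|_4\le Cm/s\le C.$$

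The Cauchy–Schwarz inequality gives $\|\hat t-t\|_2\le C\sqrt m/s$, and so $\|\xi_i-t\|_2\le C\sqrt m/s$. Consequently,

$$\Big\|\sum_ip_i^2\Big(P_{ii}-\frac{t\sigma_i}{1+t\sigma_i}\Big)\Big\|_2\le\sum_ip_i^2\sigma_i\|\xi_i-t\|_2\le C\mu\sqrt m/s.$$

Together with (13), this is (12). □

LEMMA A.3. *Let $M_\alpha$ and $M_\beta$ be the matrices on $\{1/n,\ldots,1\}$ of two fixed Matérn kernels with smoothness parameters $0<\alpha\le\beta$, and let $\gamma=\beta-\alpha$. Then, with constants independent of $n$,*

$$c\sum_{j=1}^nj^{-2\gamma}\le\operatorname{tr}(M_\alpha^{-1}M_\beta)\le C\sum_{j=1}^nj^{-2\gamma}.$$

PROOF. Changing the scale or range of a Matérn kernel multiplies its spectral density by a function bounded away from zero and infinity. We may therefore take the densities to be $f_\alpha$ and $f_\beta$, where $f_\alpha(\omega)=(1+\omega^2)^{-\alpha-1/2}$. For $\eta\in\mathbb C^n$ let $\hat\eta(\omega)=\sum_j\eta_je^{\mathrm i\omega j/n}$, so that $\eta^*M_\alpha\eta=\int|\hat\eta|^2f_\alpha$.

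If $0<\Delta\le1$ and $|\omega|\le\pi/\Delta$, then $|\omega+2\pi l/\Delta|\ge\pi|l|/\Delta$ for every integer $l$. Hence

$$\sum_{l\in\mathbb Z}f_\alpha(\omega+2\pi l/\Delta)\le Cf_\alpha(\omega),\tag{14}$$

and the same holds for $f_\beta$.

For the lower bound, fix $j\le n$ and let $\Delta=\lfloor n/j\rfloor/n\ge1/(2j)$. The vectors $\eta$ supported on the sites $\Delta,2\Delta,\ldots,j\Delta$ form a $j$-dimensional space. For these, $\hat\eta$ has period $2\pi/\Delta$, and (14) gives

$$\eta^*M_\alpha\eta\le C\int_{|\omega|\le\pi/\Delta}|\hat\eta|^2f_\alpha\le Cj^{2\gamma}\,\eta^*M_\beta\eta.$$

By the Courant–Fischer theorem, the $j$th largest eigenvalue of $M_\alpha^{-1}M_\beta$ is at least $cj^{-2\gamma}$.

For the upper bound, let $e_\omega=(e^{\mathrm i\omega j/n})_{j\le n}$ and

$$F(\omega)=e_\omega^*M_\alpha^{-1}e_\omega=\sup_{\eta\ne0}\frac{|\hat\eta(\omega)|^2}{\eta^*M_\alpha\eta}.$$

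Choose a Schwartz function $g$ with $\int g(\xi)e^{\mathrm i\xi a}\,d\xi=1$ for $a\in[0,1]$. Then $\hat\eta(\omega)=\int\hat\eta(\omega+\xi)g(\xi)\,d\xi$. The Cauchy–Schwarz inequality and the bound $1+(\omega+\xi)^2\le2(1+\omega^2)(1+\xi^2)$ give

$$F(\omega)\le\int\frac{|g(\xi)|^2}{f_\alpha(\omega+\xi)}\,d\xi\le\frac C{f_\alpha(\omega)}.$$

Finally, $F$ has period $2\pi n$. Using (14) for $f_\beta$ with $\Delta=1/n$,

$$\operatorname{tr}(M_\alpha^{-1}M_\beta)=\int Ff_\beta\le C\int_{|\omega|\le\pi n}(1+\omega^2)^{-\gamma}\,d\omega\le C\sum_{j=1}^nj^{-2\gamma}.\qquad\square$$
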